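# On the Price of Learning the Spectrum of a Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy can be lost by learning the spectrum of a kernel matrix that already separates the data. Suppose that $2n$ points in the unit ball are separable with margin $1/\sqrt d$ and that a random half is labeled. The Support Vector Machine then has expected test error $O(d/n)$. We determine, up to absolute constants, the worst-case error when the margin is also maximized over spectral transforms of fixed trace. It is $\sqrt{(d/n)\ln(en/d)}$ for arbitrary transforms, $\sqrt{d/n}$ for order-preserving ones, and $\min\{d^2/n,\sqrt{d/n}\}$ for convex ones. For non-negative polynomials of degree $\ell\ge2$ we obtain a formula which equals $d^{4/3}/n$ for large margins and $(d/n)^{\ell/(2\ell-1)}$ for small ones. The main tool is a leave-one-out bound in which the kernel is learned anew after each deletion.

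## 1 Introduction

A standard way to adapt a kernel to the data is to fix the trace of the Gram matrix and to maximize the margin over a class of candidates, following Lanckriet et al. [8]. If the class contains the initial kernel, the margin can only improve. The test error can get worse, and one would like to know by how much.

Bousquet and Herrmann [1] applied this method to the matrices $g(K)$, where $K$ is a given Gram matrix. They showed that the Rademacher complexity of this class exceeds that of a single kernel by at most a logarithmic factor, and yet they observed overfitting. Their remedy was to preserve the order of the eigenvalues. They implemented it with certain convex functions $g$, namely polynomials with non-negative coefficients. Order constraints were later used by Zhu et al. [18], and Zhai et al. [17] analyzed regression with a polynomial transform known in advance.

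Let $d$ be the inverse squared margin of $K$. For $K$ alone, the leave-one-out argument of Vapnik and Chervonenkis gives expected error $O(d/n)$, see [14], and [5] for the sharp high-probability version. For the learned matrix, the bound in [1] is $O(\sqrt{d\ln n/n})$. Cortes et al. [3] and Maurer and Pontil [10] replace $\ln n$ by $\ln\ell$ for a convex hull of $\ell$ matrices. These bounds leave open whether the gap between $d/n$ and its square root is real.

Srebro and Ben-David [11] bound the error through the pseudodimension of a uniformly bounded class of kernels. A trace constraint, however, lets individual diagonal entries grow, and Gai et al. [4] stressed that the margin should be measured against the radius of the data. Fast rates based on local complexities are known for a fixed kernel in transduction [13, 16], and for multiple kernels under assumptions on the spectra [2, 7]. Stojanovic et al. [12] found tight rates for the related $\ell_1$-margin with Gaussian features. To our knowledge, the worst-case error of the procedures in [1] has not been determined.

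In this paper we determine it, including the logarithmic factors and the dependence on the degree. The three restrictions that appear together in [1] turn out to have different effects. Preserving the order removes only a logarithm. Convexity restores the rate $1/n$ at a fixed margin. Polynomials further reduce the dependence on the margin from $d^2$ to $d^{4/3}$.

In section 2 we state the result and prove the upper bounds. In section 3 we construct samples that attain them. Section 4 compares the classes.

## 2 Bounding the Test Error of Matrix Classes

We use the transduction setting of [1], with classifiers that have no offset. There are $N=2n$ labeled points with Gram matrix $K$, and the training set $S$ is a uniformly random subset of size $n$. A classifier is a vector $f\in\mathbb R^N$. Let $Y$ be the diagonal matrix of the labels. Since $g(YKY)=Yg(K)Y$, we may replace $K$ by $YKY$ and $f$ by $Yf$, and so assume that all labels are $+1$. The test error is
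$$L(f)=\tfrac1n\,\big|\{i\notin S: f_i\le0\}\big|.$$

For a positive semidefinite matrix $G$, the squared RKHS norm is
$$\|f\|_G^2=\sup_\beta\;2\langle\beta,f\rangle-\langle\beta,G\beta\rangle .$$
This formula shows that it is jointly convex in $(G,f)$, that it decreases with $G$, and that
$$\|f+f'\|^2_{G+G'}\le\|f\|_G^2+\|f'\|_{G'}^2. \tag{1}$$
We write $\|f\|$ for the Euclidean norm. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_j$, and put $T=\operatorname{tr}K$ and $\|K\|_k=(\sum_j\lambda_j^k)^{1/k}$. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants.

We call $K$ *$d$-separable* if $K_{ii}\le1$ for all $i$ and some $f^*$ with all $f^*_i\ge1$ has $\|f^*\|_K^2\le d$. Then $T\le N\le\|f^*\|^2\le\lambda_1d$, so
$$1\le T/\lambda_1\le d. \tag{2}$$

We consider four classes of matrices $g(K)$ with $g\ge0$ on $[0,\infty)$ and $\operatorname{tr}g(K)=T$:

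- $\mathcal K_\ell$: $g(x)=\sum_{k=1}^\ell c_kx^k$ with all $c_k\ge0$;
- $\mathcal K_{\rm cvx}$: $g$ is convex and $g(0)=0$;
- $\mathcal K_{\rm ord}$: $g$ is non-decreasing;
- $\mathcal K_{\rm all}$: $g$ is arbitrary.

They form an increasing chain of polytopes containing $K$. The first and the last are the classes (5) and (4) of [1]. We use the description by functions $g$ throughout and allow repeated eigenvalues.

Maximizing the margin over a class $\mathcal K$ means solving
$$\text{minimize }\ \Omega(f):=\min_{G\in\mathcal K}\|f\|_G^2\quad\text{subject to } f_i\ge1\text{ for all } i\in S. \tag{3}$$
The function $\Omega$ is convex, and the optimal value is at most $d$. Let $f_S$ be the solution of smallest Euclidean norm. This rule for ties is needed only for Lemma 1, and our lower bounds hold for every rule. Let $\mathcal E(\mathcal K)$ be the supremum of $\mathbb E L(f_S)$ over all $d$-separable matrices of size $2n$.

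**Theorem 1** *There is an absolute constant $d_0$ such that, for all $d_0\le d\le n$ and all $\ell\ge1$,*
$$\mathcal E(\mathcal K_\ell)\asymp\frac1n\max_{1\le k\le\ell}\Big(d\,\min\{d,\,n^{1-1/k}\}\Big)^{\frac{k}{2k-1}},\qquad \mathcal E(\mathcal K_{\rm cvx})\asymp\min\Big\{\frac{d^2}{n},\sqrt{\frac dn}\Big\},$$
$$\mathcal E(\mathcal K_{\rm ord})\asymp\sqrt{\frac dn},\qquad \mathcal E(\mathcal K_{\rm all})\asymp\sqrt{\frac dn\ln\frac{en}{d}} .$$

The upper bounds follow from Theorems 2 to 5 and the inclusion $\mathcal K_{\rm cvx}\subset\mathcal K_{\rm ord}$. In the rest of this section $K$ is $d$-separable and $d\le n$.

### 2.1 General Bound

For a set $S'$ of $n+1$ points, let $E$ be the set of $i\in S'$ at which $f_{S'\setminus\{i\}}$ is non-positive. If $S'$ is uniformly random, exchangeability gives
$$\mathbb E L(f_S)=\mathbb E|E|/(n+1). \tag{4}$$
Each deletion may lead to a different kernel. We handle this by comparing all of them with a single dual solution.

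**Lemma 1** *Fix $S'$. There are a vector $\alpha$ with $\langle\alpha,G\alpha\rangle\le d$ for all $G\in\mathcal K$, and pairs $(G^i,f^i)_{i\in E}$ with $G^i\in\mathcal K$ and $\|f^i\|^2_{G^i}\le d$, such that*
$$\sum_{i\in E}\|f^i-G^i\alpha\|^2_{G^i}\le2d\qquad\text{and}\qquad|E|\le2\sum_js_j^{1/3}.$$
*Here $s_1\ge s_2\ge\cdots$ are the singular values of $A=(1-f^i_j)_{i,j\in E}$.*

**Proof:** Let $\omega\le d$ be the value of (3) on $S'$. SVM duality and the minimax theorem give
$$\omega=\max_\alpha\Big(2\sum_j\alpha_j-\max_{G\in\mathcal K}\langle\alpha,G\alpha\rangle\Big),$$
where $\alpha\ge0$ is supported on $S'$. The maximum is attained, because $(\sum_j\alpha_j)^2\le\langle\alpha,f^*\rangle^2\le d\langle\alpha,K\alpha\rangle$. A maximizer cannot be improved by rescaling, so it satisfies $\sum_j\alpha_j=\max_G\langle\alpha,G\alpha\rangle=\omega$.

For $i\in E$, pair each of $f_{S'}$ and $f_{S'\setminus\{i\}}$ with an optimal matrix. On the segment between the two pairs, let $(G^i,f^i)$ be the point with $f^i_i=0$. By convexity, $\|f^i\|_{G^i}^2\le\omega$ and $f^i_j\ge1$ for $j\in S'\setminus\{i\}$. Hence
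$$\|f^i-G^i\alpha\|_{G^i}^2=\|f^i\|_{G^i}^2-2\langle\alpha,f^i\rangle+\langle\alpha,G^i\alpha\rangle\le2\omega-2(\omega-\alpha_i)=2\alpha_i .$$
Summing over $i$ gives the first inequality.

Next, $A=I-P$, where $P$ has non-negative entries and zero diagonal. Suppose that $P$ has spectral radius at least $1$. The Perron–Frobenius theorem then gives a probability vector $\pi$ with $\pi^tA\le0$. This makes $\bar f=\sum_i\pi_if^i$ feasible on $S'$.

Order classifiers lexicographically by $(\Omega(f),\|f\|)$. For $i\in E$, the vector $f_{S'\setminus\{i\}}$ strictly precedes $f_{S'}$, since it is the unique first element of a feasible set containing $f_{S'}$, and the two vectors differ. Now $\bar f$ is a convex combination of $f_{S'}$ and these vectors, with positive total weight on the latter. As $\Omega$ and $\|\cdot\|$ are convex, $\bar f$ strictly precedes $f_{S'}$, a contradiction.

The eigenvalues $\mu_j$ of $A$ therefore satisfy $|\mu_j|\le2$, and $|E|=\operatorname{tr}A\le2\sum_j|\mu_j|^{1/3}$. We conclude with Weyl's inequality [15], which states that $\sum_j|\mu_j|^p\le\sum_js_j^p$ for every square matrix and every $p>0$. $\square$

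Write $K=XX^t$, where $X$ has the columns $\sqrt{\lambda_j}\,u_j$ with $\lambda_j>0$. The rows of $X$ have norm at most $1$. If $g(0)=0$, then $G=g(K)$ equals $X\operatorname{diag}(h)X^t$ with $h_j=g(\lambda_j)/\lambda_j$, and $\|Xw\|_G^2=\sum_jw_j^2/h_j$, where $0/0=0$. We call $h$ the *multiplier* of $G$. Products of vectors, such as $hb$, are taken coordinatewise.

**Lemma 2** *Let $\mathcal K$ be $\mathcal K_\ell$ or $\mathcal K_{\rm cvx}$, and suppose that $m\ge1$ has the following properties.*

*(i) Every multiplier satisfies $d\,h_j\le m\max\{1,m/j\}$ for all $j$.*

*(ii) If $\sum_jh_jb_j^2\le d$ for every multiplier, then for each integer $q\ge1$ there is a subspace $V$ of dimension at most $3q$ with $\operatorname{dist}(hb,V)^2\le16\max\{m/q,(m/q)^3\}$ for every multiplier.*

*Then $\mathbb EL(f_S)\le Cm/n$.*

**Proof:** By (4) it suffices to show that $\nu=|E|$ is at most $Cm$, so assume $\nu\ge m$. Apply Lemma 1 and put $b=X^t\alpha$, which satisfies the hypothesis in (ii). If $h^i$ is the multiplier of $G^i$, then $f^i=Xw^i$ with
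$$w^i=h^ib+z^i,\qquad\sum_{i\in E}\sum_j(z^i_j)^2/h^i_j\le2d .$$
Fix $1\le q\le\nu$, and add the first $q$ coordinate vectors to the subspace in (ii). The resulting space $V'$ has dimension at most $4q$. By (i), $\sum_i\operatorname{dist}(z^i,V')^2\le2m\nu/q$. By (ii), $\operatorname{dist}(h^ib,V')^2\le16(m/\nu)(\nu/q)^3$. Thus
$$\sum_{i\in E}\operatorname{dist}(w^i,V')^2\le36\,m\,(\nu/q)^3 .$$

Split each $w^i$ into its projection on $V'$ and a remainder. This writes $A$ as a matrix of rank at most $4q+1$ plus a product of two matrices, one made of the remainders and the other of $\nu$ rows of $X$. Their Frobenius norms are at most $6\sqrt m(\nu/q)^{3/2}$ and $\sqrt\nu$. The product of these two numbers bounds the sum of the singular values of the second summand. Therefore
$$s_{5q+1}\le6\sqrt{m/\nu}\,(\nu/q)^{5/2}.$$

By (i) we also have $|f^i_j|^2\le\|w^i\|^2\le m^2$, so $s_1\le\nu(1+m)\le2\nu^2$. Together these give $s_j\le C\sqrt{m/\nu}\,(\nu/j)^{5/2}$ for all $j\le\nu$. Lemma 1 now yields
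$$\nu\le C(m/\nu)^{1/6}\sum_{j\le\nu}(\nu/j)^{5/6}\le6C(m/\nu)^{1/6}\,\nu ,$$
which bounds $\nu/m$ by an absolute constant. $\square$

By convexity, the bounds in (i) and (ii) need only be checked on a set of multipliers whose convex hull is the whole class. For (ii) we use the following fact.

**Lemma 3** *For every vector $b$ and $\delta>0$ there is a subspace $V$ of dimension at most $\|b\|^2/\delta^2$ such that $\operatorname{dist}(rb,V)\le r_1\delta$ whenever $r_1\ge r_2\ge\dots\ge0$.*

**Proof:** Let $b^{[j]}$ be $b$ with all coordinates after the $j$-th set to zero. Group these vectors by the value of $\lfloor\|b^{[j]}\|^2/\delta^2\rfloor$, and let $V$ be spanned by one vector from each group with a non-zero value. The squared distance between two such vectors is the difference of their squared norms, so each is within $\delta$ of $V$. Finally, $rb$ is a non-negative combination of the $b^{[j]}$ with total weight $r_1$. $\square$

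### 2.2 Error of polynomial classes

**Theorem 2** *For the class $\mathcal K_\ell$,*
$$\mathbb EL(f_S)\le\frac Cn\max_{1\le k\le\ell}\Big(\frac{d\operatorname{tr}K}{\|K\|_k}\Big)^{\frac k{2k-1}},\qquad\text{and}\qquad\frac{\operatorname{tr}K}{\|K\|_k}\le\min\{d,N^{1-1/k}\}.$$

**Proof:** Put $\rho_k=T/\|K\|_k$. The second claim follows from (2) and Hölder's inequality. Let $m$ be the maximum in the first claim. Taking $k=1$ shows that $m\ge d$.

The class is the convex hull of the matrices $TK^k/\operatorname{tr}K^k$. Their multipliers $h^{(k)}$ are non-increasing in $j$. Since $\lambda_j\le\|K\|_k\,j^{-1/k}$,
$$h^{(k)}_j=T\lambda_j^{k-1}/\|K\|_k^k\le\rho_k\,j^{-1+1/k}. \tag{5}$$
As $d\rho_k\le m^{2-1/k}$, we get $d\,h_j^{(k)}\le m(m/j)^{1-1/k}$. This proves (i).

In (ii) we have $\|b\|^2\le d$, because $h^{(1)}\equiv1$. Let $V$ be spanned by the vectors $h^{(k)}b$ with $k\le q$, the first $q$ coordinate vectors, and the space of Lemma 3 for $\delta^2=d/q$. For $k>q$ and $j>q$, (5) gives $h_j^{(k)}\le d\,q^{-1+1/q}\le2d/q$. So outside the first $q$ coordinates, $h^{(k)}b$ agrees with $rb$ for $r_j=\min\{h^{(k)}_j,2d/q\}$. Hence $\operatorname{dist}(h^{(k)}b,V)^2\le4(d/q)^3$, and Lemma 2 applies. $\square$

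*Remark:* The ratios $\operatorname{tr}K/\|K\|_k$ can be computed without labels. If $\lambda_1$ carries a fixed fraction of the trace, the bound is $O(d/n)$ for every degree.

### 2.3 Error of the convex class

**Theorem 3** *For the class $\mathcal K_{\rm cvx}$, $\ \mathbb EL(f_S)\le Cd^2/n$.*

**Proof:** By piecewise linear interpolation, the class is the convex hull of finitely many matrices with $g(x)$ proportional to $(x-t)_+$, where $0\le t<\lambda_1$. Their multipliers $h^t$ are non-increasing, and $h^t_1\le T/\lambda_1\le d$. So (i) holds with $m=d^2$.

For (ii), group the thresholds $t$ by $a=\lfloor\log_2h_1^t\rfloor$. Let $t(a)$ be the smallest threshold in group $a$, and put $b^a=h^{t(a)}b$. The hypothesis on $b$ gives $\|b^a\|^2\le2^{a+1}d$, so $\sum_a\|b^a\|^2\le4d^2$. Apply Lemma 3 to each $b^a$ with $\delta^2=4d^2/q$. The sum $V$ of the resulting spaces has dimension at most $q$.

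For $t$ in group $a$, the ratio $(x-t)_+/(x-t(a))_+$ is non-decreasing in $x$. Thus $h^tb=r\,b^a$ with $r$ non-increasing and $r_1\le2$. This gives $\operatorname{dist}(h^tb,V)^2\le16m/q$, and Lemma 2 applies. $\square$

### 2.4 Error of the ordered and the full spectral class

For the two larger classes, standard uniform convergence arguments give the sharp order.

**Theorem 4** *For the class $\mathcal K_{\rm ord}$, $\ \mathbb EL(f_S)\le C\sqrt{d/n}$.*

**Proof:** Let $\Pi_j$ be the projection on the span of $u_1,\dots,u_j$, with $\Pi_j=I$ for $j>N$. Every $G$ in the class is a convex combination of the matrices $T\Pi_j/j$. For a vector $\sigma$ of independent signs, $R_j=\langle\sigma,\Pi_j\sigma\rangle/j$ has mean at most $1$ and variance at most $2/j$. Rounding $j$ up to a power of two, we obtain
$$\mathbb E\max_G\langle\sigma,G\sigma\rangle\le2T\,\mathbb E\sup_{a\ge0}R_{2^a}\le2T\Big(1+\Big(\sum_{a\ge0}2^{1-a}\Big)^{1/2}\Big)=6T. \tag{6}$$

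Flip $|\sum_i\sigma_i|/2$ randomly chosen majority signs of $\sigma$. The result $\xi$ is a uniformly random balanced sign vector with $\mathbb E\|\xi-\sigma\|_1\le\sqrt N$, and we may take $S=\{i:\xi_i=-1\}$. Let $\phi(x)=\min\{1,(1-x)_+\}$. For $f=f_S$ we have $nL(f)\le\sum_i\xi_i\phi(f_i)$. The contraction inequality [9] states that removing a $1$-Lipschitz function cannot decrease a Rademacher average. With (6) it gives
$$n\,\mathbb EL(f_S)\le\sqrt N+\mathbb E\sup_{\Omega(f)\le d}\langle\sigma,f\rangle\le\sqrt N+\sqrt{6Nd}.\qquad\square$$

*Remark:* A reduction of the Rademacher complexity was announced without proof in [1]. Inequality (6) shows that the logarithmic factor disappears for the whole ordered class.

**Theorem 5** *For the class $\mathcal K_{\rm all}$, $\ \mathbb EL(f_S)\le C\sqrt{(d/n)\ln(en/d)}$.*

**Proof:** Write $f_S=\sum_jw_ju_j$. By the Cauchy–Schwarz inequality, $\|w\|_1^2\le T\,\Omega(f_S)\le Nd$. Let $f'$ keep the $k$ coefficients of largest modulus, so that $\|f_S-f'\|^2\le Nd/k$. The set $J=\{i:f'_i\le1/2\}$ then satisfies
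$$|J\cap S|\le4Nd/k,\qquad nL(f_S)\le|J|+4Nd/k .$$

For each choice of $k$ eigenvectors, the possible sets $J$ form a class of VC dimension at most $k$. By Sauer's lemma, $J$ belongs to a fixed family of at most $(eN/k)^{2k}$ sets. For a fixed set $J_0$, the expectation of a convex function of $|J_0\cap S|$ is at most its value under the binomial law with parameters $|J_0|$ and $1/2$ [6, Theorem 4]. Hence $\mathbb E[(4/3)^{|J_0|}2^{-|J_0\cap S|}]\le1$. Summing over the family and using Jensen's inequality,
$$\ln(4/3)\,\mathbb E|J|\le2k\ln(eN/k)+4Nd/k .$$
Take $k=\lceil\sqrt{Nd/\ln(eN/d)}\,\rceil$. Then $d\le k\le N$, and the claim follows. $\square$

## 3 Attaining the Bounds

We now prove the lower bounds of Theorem 1, with $d_0=10^5$. We have not tried to optimize constants. Rescaling $K$ or the prescribed trace does not change the solutions $f$ of (3). By the Kuhn–Tucker conditions, every optimal pair $(G,f)$ satisfies
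$$f=G\alpha,\qquad\alpha\ge0,\qquad\alpha_i=0\ \text{ unless } i\in S\text{ and }f_i=1. \tag{7}$$

First let $K$ be the direct sum of an identity matrix of size $\lfloor d\rfloor-1$ and an all-ones matrix. It is $d$-separable, and by (7) $f$ vanishes at all test points of the first block. So for each class
$$\mathcal E(\mathcal K)\ge d/(4n). \tag{8}$$

### 3.1 Polynomial, convex and ordered classes

In our example, each of $m$ points has a feature of its own, which is costly to use under $K$. A spectral transform makes these features cheap, and the classifier uses them to memorize training points.

Put $D=\lfloor d/10^5\rfloor$ and $x=6000D$. Let $m\ge x$ and $s\ge1$ be integers with $ms\le N/3$. Partition the points into

- a set $H$ of size $m$,
- a set $B_a$ of size $s-1$ for each $a\in H$,
- a set $Q$ of size $x$,
- the rest $Z$, which has at least $x$ points.

Let $u$ be the indicator vector of the complement of $H\cup Q$, and define
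$$v=1_H-1_Q,\qquad\psi_a=e_a-1_{B_a},\qquad W=\Big\{\sum_{a\in H}c_a\psi_a:\sum_ac_a=0\Big\}.$$
Then $u$, $v$ and $W$ are mutually orthogonal. With $\Pi_W$ the projection on $W$, set
$$K_0=I+s\,\Pi_W+(uu^t+vv^t)/D,\qquad K=K_0/3 .$$
Since $s\Pi_W\preceq\sum_a\psi_a\psi_a^t$, we have $K_{ii}\le1$. The all-ones vector equals $u+v+2\cdot1_Q$, so by (1) its squared $K$-norm is at most $3(2D+4x)\le d$. Thus $K$ is $d$-separable. In this subsection we normalize the classes to trace $N$.

**Lemma 4** *Let $\mathcal K$ be $\mathcal K_\ell$, $\mathcal K_{\rm cvx}$ or $\mathcal K_{\rm ord}$. If some $G'\in\mathcal K$ has eigenvalue at least $ms/(4D)$ on $W$, then $\mathbb EL(f_S)\ge m/(6n)$.*

**Proof:** By Chebyshev's inequality, with probability at least $1-27/x\ge1/2$, each of $H$, $Q$, $Z$ has between one third and two thirds of its points in $S$. We show that every test point of $H$ is then misclassified.

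We first bound the optimal value. Let $c'_a=2$ on $H\cap S$ and $c'_a=-2|H\cap S|/|H\setminus S|$ on $H\setminus S$. The vector $w=\sum_ac'_a\psi_a$ lies in $W$ and has $\|w\|^2\le8ms$, so $\|w\|^2_{G'}\le32D$. The matrix $G''=NK_0/\operatorname{tr}K_0\succeq K_0/3$ is in the class, and $\|3u-v\|_{G''}^2\le30D$. The classifier $3u-v+w$ is feasible. Using the kernel $(G'+G'')/2$ and (1), we see that the optimal value is at most $124D$.

Let $(G,f)$ be optimal, with $G=g(K_0)$ and $\alpha$ as in (7). Since $g$ is non-decreasing, $G\succeq g(1)I$, and the trace constraint gives $g(1)\le1$. Moreover $G-g(1)I$ is a non-negative combination of $uu^t$, $vv^t$ and $\Pi_W$. Hence
$$f=\eta+\theta u+\theta'v+\sum_{a\in H}c_a\psi_a,\qquad\eta=g(1)\alpha,\qquad c_a=\kappa\,(\beta_a-\bar\beta),$$
where $\kappa\ge0$, $\beta_a=\langle\psi_a,\alpha\rangle$, and $\bar\beta$ is the mean of the $\beta_a$.

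We have $\|\eta\|^2\le\langle\alpha,G\alpha\rangle\le124D$. So the mean of $\eta$ over any set of at least $x/3$ points is at most $1/4$. Averaging the constraints over $Z\cap S$ gives $\theta\ge3/4$, and averaging over $Q\cap S$ gives $\theta'\le-3/4$. Averaging over $H\cap S$ then shows that the $c_a$ have mean at least $3/2$ on this set. As $\sum_ac_a=0$, some test point $a'\in H$ has $c_{a'}\le-3/4$.

On $B_{a'}$ we get $f\ge\theta-c_{a'}>1$. By (7), $\alpha$ vanishes there, so $\beta_{a'}=0$. Every test point $a\in H$ has $\alpha_a=0$ and hence $\beta_a\le0=\beta_{a'}$. Therefore $f_a=\theta'+c_a\le\theta'+c_{a'}<0$. $\square$

It remains to choose $m$ and $s$. In each case below, (8) already gives the required bound if the stated $m$ is less than $6000D$. So we assume $m\ge6000D$.

*Polynomials.* Fix $k\le\ell$ and put $r=N/D$. Define
$$t=\Big\lfloor\tfrac12\min\{D,r^{k-1}\}^{1/(2k-1)}\Big\rfloor,\qquad m=Dt,\qquad s=\lfloor r/t^2\rfloor .$$
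Then $t^2\le r$, so $r/(2t^2)\le s\le r/t^2$ and $ms\le N/t\le N/3$. We have $\operatorname{tr}K_0^k\le m(1+s)^k+N+2(2r)^k$, which gives
$$\frac{ms\operatorname{tr}K_0^k}{ND(1+s)^k}\le\frac{t^2s}r+\frac t{s^{k-1}}+\frac{2^{k+1}t}{D}\Big(\frac rs\Big)^{k-1}\le1+\frac{(2t)^{2k-1}}{r^{k-1}}+\frac{2(2t)^{2k-1}}D\le4 .$$
So Lemma 4 applies with $G'=NK_0^k/\operatorname{tr}K_0^k$. Finally,
$$m\ge\tfrac14\big(D\min\{D,N^{1-1/k}\}\big)^{k/(2k-1)}.$$
The exponent is at most $1$, so replacing $D$ by $d$ and $N$ by $n$ costs only an absolute factor.

*Convex functions.* Take $s=1$, $m=\lfloor\min\{D^2,\sqrt{ND}\}\rfloor$ and $G'$ proportional to $(K_0-I)_+=K_0-I$. Its eigenvalue on $W$ is $N/(m-1+N/D)\ge m/(4D)$.

*Non-decreasing functions.* Take $s=1$, $m=\lfloor\sqrt{ND}\rfloor$ and $G'=g(K_0)$ with $g$ proportional to the indicator of $(1,\infty)$. Its eigenvalue on $W$ is $N/(m+1)\ge m/(4D)$.

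In the last two cases $m\le\sqrt{ND}\le N/3$. This proves the first three lower bounds of Theorem 1.

### 3.2 The full spectral class

The extra logarithm comes from the freedom to select individual eigenvectors. We arrange that the useful ones are those which harm only test points.

Let $\Pi_\lambda$ be the eigenprojections of $K$. Minimizing over $g$ with the Cauchy–Schwarz inequality gives $T\,\Omega(f)=\Psi(f)^2$, where
$$\Psi(f)=\sum_\lambda\sqrt{\operatorname{rank}\Pi_\lambda}\;\|\Pi_\lambda f\| .$$
In particular, if $K$ is a direct sum of blocks with disjoint spectra, then (3) splits into one problem for each block.

We describe one block, which depends on an integer $p\ge6$. The indices $a,b$ run from $1$ to $4^p$. The table lists disjoint sets of points and the values of vectors $v_0$ and $v_a$ on them.

| set | size | $v_0$ | $v_a$ |
|---|---|---|---|
| $\{o\}$ | $1$ | $0$ | $2^{-p-2}$ |
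| $V_b$ | $p$ | $1$ | $-\delta_{ab}$ |
| $U_b$ | $2p$ | $10$ | $-\delta_{ab}$ |
| $B_b$ | $3p$ | $7$ | $\delta_{ab}$ |
| $\{o_b\}$ | $1$ | $10$ | $(\delta_{ab}-4^{-p})/4$ |
| $Z$ | $200p\,4^p$ | $1$ | $0$ |

The block has $N_0\le208p\,4^p$ points. The vectors $v_0,v_1,\dots$ are orthogonal, and $\|v_a\|^2=6p+1/16$ for $a\ge1$. The kernel of the block is
$$c\,\Big(I+v_0v_0^t+\sum_{a\ge1}\varepsilon_av_av_a^t\Big),\qquad\tfrac1{103}\le c\le\tfrac1{102},$$
with distinct and sufficiently small $\varepsilon_a>0$. Its eigenspaces are the lines through $v_0,v_1,\dots$ and their common orthogonal complement. Its diagonal is at most $1$. The vector $v_0+e_o$ is at least $1$ everywhere, and by (1) its squared RKHS norm is at most $206$.

**Lemma 5** *If $N_0\le n$, then with probability at least $1/4$ every solution misclassifies at least $p\,2^{p+1}/9$ test points of the block.*

**Proof:** Call $a$ *free* if $V_a\cap S=\emptyset$, and let $F$ be the number of free indices. Consider the conditions
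$$2^{p-1}\le F\le2^{p+1},\qquad U_a\cap S\ne\emptyset\text{ for all free }a,\qquad|Z\cap S|\ge|Z|/3 .$$
If points were put into $S$ by independent fair coins, Chebyshev's inequality and a union bound would bound the failure probability by $(4+1+1)2^{-p}$. In our model, any given pattern on the block has probability at most
$$\max_j\binom{N-N_0}{j}\Big/\binom Nn\le\frac{2^{N-N_0}/\sqrt n}{2^N/(2\sqrt n)}=2\cdot2^{-N_0}.$$
So the failure probability is at most $12\cdot2^{-p}\le1/4$. With probability at least $1/4$, the conditions hold and also $o\in S$. We assume this event.

Define
$$\alpha=2^{p+2}\|v_1\|\,e_o+\frac{\|v_0\|}{|Z\cap S|}\,1_{Z\cap S}.$$
Then $\langle\alpha,v_a\rangle=\|v_a\|$ for all $a\ge0$. Also $\|\alpha\|^2\le112p\,4^p+312<200p\,4^p$, and the last number is at most the dimension of the orthogonal complement. Write a feasible vector as $f=\sum_{a\ge0}w_av_a+f_\perp$, with $f_\perp$ in this complement. Then
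$$\sum_i\alpha_i\le\langle\alpha,f\rangle\le\sum_{a\ge0}w_a\|v_a\|+\|\alpha\|\,\|f_\perp\|\le\Psi(f).$$

The vector $v_0+(2^{p+2}/F)\sum_{a\text{ free}}v_a$ is feasible, since $2^{p+2}/F\le8$, and it gives equality throughout. Hence every solution gives equality. This forces $f_\perp=0$, $w\ge0$, $w_0=1$ and $\sum_{a\ge1}w_a=2^{p+2}$.

The constraints on $V_a$ now give $w_a=0$ unless $a$ is free, and those on $U_a$ give $w_a\le9$ for free $a$. The weights that are at most $1$ sum to at most $F\le2^{p+1}$. So at least $2^{p+1}/9$ free indices have $w_a>1$. For each of them, $f=1-w_a<0$ on the $p$ test points of $V_a$. $\square$

Let $q=\lfloor(d-2)/206\rfloor$, and let $p$ be the largest integer with $208p\,4^pq\le n$. If $p<6$, then $n/d$ is bounded and (8) suffices. Otherwise take $q$ blocks, and put $c'$ times the all-ones matrix on the remaining points, with $1/2\le c'\le1$. Choose the scale factors so that all the spectra are disjoint.

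The resulting matrix is $d$-separable. Maximality of $p$ gives $qp\,4^p\asymp n$ and $p\asymp\ln(en/d)$. By Lemma 5 the expected number of test errors is at least
$$qp\,2^p/18\asymp\sqrt{nd\ln(en/d)} .$$
This completes the proof of Theorem 1. $\square$

## 4 Comparing the Classes

Figure 1 evaluates Theorem 1 in the two extreme regimes.

| class | $d\le n^{1/3}$ | $d\ge n^{1-1/\ell}$ |
|---|---|---|
| $\mathcal K_1=\{K\}$ | $d/n$ | $d/n$ |
| $\mathcal K_\ell$ | $d^{4/3}/n$ | $(d/n)^{\ell/(2\ell-1)}$ |
| $\mathcal K_{\rm cvx}$ | $d^2/n$ | $\sqrt{d/n}$ |
| $\mathcal K_{\rm ord}$ | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| $\mathcal K_{\rm all}$ | $\sqrt{(d/n)\ln n}$ | $\sqrt{(d/n)\ln(en/d)}$ |

Figure 1: Worst-case expected test error up to absolute constants, for $\ell\ge2$. The entry $d^{4/3}/n$ remains valid for all $d\le\sqrt n$.

By (6), the first four rows share the Rademacher bound $O(\sqrt{d/n})$, although their errors differ by powers. That bound is tight for the ordered class, while for a single kernel it is the square root of the true rate. This is how a logarithmic increase in complexity can go together with a polynomial increase in error.

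For $d\le\sqrt n$, the whole worst-case price of polynomials is already paid at degree two. This is consistent with the report in [1] that raising the degree did not hurt. For small margins the degree does matter. The cubic class used in the experiments of [1] then has error of order $(d/n)^{3/5}$.

## 5 Conclusion

We have determined how much margin maximization over the spectrum can degrade a kernel that separates the data. Already adding $K^2$ to $K$ changes the worst-case rate. Keeping the order of the eigenvalues saves only a logarithm, whereas convex transforms retain the rate $1/n$ at a fixed margin.

These results concern the expected error of the hard-margin procedure in the worst case. The matrices in section 3 are built for the purpose and have repeated eigenvalues. It remains open whether the same losses occur for a Gaussian kernel in fixed dimension, and what the rates are for soft margins under label noise.
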